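# Universal Sensing Theorems for Unsupervised Learning with Continuous Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry makes it possible to learn a low-dimensional signal model from the measurements of one incomplete operator. The known sufficient conditions fix the model first and then hold for almost every operator, so they cannot certify the operator of an actual instrument. We reverse the quantifiers. For any connected Lie group, compact or not, we give a rank condition under which a given operator identifies *every* signal distribution of dimension at most $k$ having that symmetry, and recovers almost every signal. The symmetry can be as weak as a small random perturbation by the group, and the dimension assumption is only needed for the measurements. For tori, the least number of measurements is the sum of the $k+1$ largest multiplicities of the action, up to a parity correction. It is exactly $k+1$ for translations. For finite groups, no incomplete operator is universal. The condition covers low-pass filters, Fourier masks and image crops, and it implies Hölder stability uniformly over models. The proof rests on an entropy inequality for tangencies between random functions, which also gives an almost sure Takens theorem with no genericity assumption.

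## 1 Introduction

Many imaging systems record a signal $x\in\mathbb R^n$ through
$$y=Ax+e,\qquad A\in\mathbb R^{m\times n},\quad m<n,$$
where $e$ is noise. Without ground truth, the signal distribution $p$ must be learned from samples of $y$. Equivariant imaging [Chen et al., 2021] does so by assuming that the signal model is invariant to the transformations $T_g$ of a group $\mathcal G$.

Tachella, Chen and Davies [Tachella et al., 2022] gave this approach a theoretical basis. They proved that an invariant set of box-counting dimension $k$ is identified by almost every $A$ with $m>2k+\max_jc_j+1$, where $\mathcal G$ is cyclic (finite, or the circle) and the $c_j$ are the multiplicities of its action. The exceptional operators depend on the unknown set. Moreover, masks and filters form families of measure zero. The practical question therefore remains: **does a given operator work, whatever the model turns out to be?**

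For a finite group the answer is always no, by a variant of the switching construction of tomography [Lorentz, 1949]. We write $Ap$ for the law of $Ax$ when $x\sim p$.

**Proposition 1.** *If $\mathcal G$ is finite and $m<n$, there are distinct, finitely supported, invariant distributions $p,q$ with $Ap=Aq$.*

*Proof.* Take $u\ne0$ with $Au=0$. Let $\sigma$ be the convolution over $g\in\mathcal G$ of the measures $2\delta_0-\delta_{T_gu}-\delta_{-T_gu}$. It is invariant, and it is nonzero because its Fourier transform is $\prod_g(2-2\cos\xi^\top T_gu)$. The factor of the identity element gives $A\sigma=0$. Normalize the positive and negative parts of $\sigma$. ∎

We show that for continuous groups the answer is often yes. We study two problems.

**Model Identification.** Is $p$ the only distribution with the assumed symmetry whose measurement distribution is $Ap$?

**Signal Recovery.** Is there a Borel map $\psi$ with $\psi(Ax)=x$ for $p$-almost every $x$?

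A universal theorem has to disregard null sets. Indeed, if $Au=0$ and $u\neq0$, the orbit $\mathcal Gu$ and the set $\mathcal Gu\cup\{0\}$ have the same image. This is why we work with distributions. Identifying $p$ also identifies its support.

### 1.1 Summary of Contributions

- We give a rank condition on $A$ that solves both problems for all distributions of dimension at most $k$ at once (Theorem 2). The support may be fractal, and the competing distributions may have any dimension.
- We determine how many measurements this takes (Proposition 5 and Theorem 6).
  - For a torus with multiplicities $c_1\ge c_2\ge\cdots$, the minimum is $c_1+\dots+c_{k+1}$, up to a parity correction. Dimension and multiplicity thus *multiply*, whereas for one fixed model they add.
  - For any compact connected group, $\lceil\max_jc_j/s_j\rceil(k+1)$ measurements suffice up to logarithmic factors, where the $s_j$ are the dimensions of the irreducibles.
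- We certify standard operators (Section 4.1). For low-pass cosine masks our condition is necessary and sufficient.
- We prove a stability bound that covers noise, finite samples and approximately low-dimensional models (Section 5).

### 1.2 Related Work

**Learning from Incomplete Measurements.** The necessary rank condition of [Chen et al., 2021] is the case $k=0$ of ours. The survey [Tachella and Davies, 2026] states the generic theorem quoted above as its sufficient condition for low-dimensional invariant models. That theorem concerns sets and generic operators, so it neither implies nor follows from our results. Sechaud et al. [2026] address a related question, the construction of unbiased self-supervised losses.

**Embedding Theorems.** Takens [1981] and Sauer et al. [1991] reconstruct a dynamical system from more than $2k$ values of a generic observable. Barański et al. [2020, 2024] show that more than $k$ values suffice almost surely, again for typical observables. Navarrete and Viswanath [2017] fix the observable and perturb the dynamics. We perturb neither. The idea of placing the hypotheses on the observed data goes back to Ott and Yorke [2003]. The hyperbolic cross used below also appears in the multivariate Prony method [Sauer, 2018].

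**Tangencies and Jets.** Ellenberg et al. [2016] and Zahl [2023] bound tangencies of plane curves by lifting the curves to the space of their derivatives, where a low-dimensional configuration forces a common differential equation. De Philippis et al. [2022] prove that a measure on a Carnot group with a full decomposability bundle is absolutely continuous. These are the closest antecedents of the one-parameter case of our Theorem 3. We do not use them, as we also need several parameters and quantitative bounds. Our proof borrows the alternating iteration of Christ [1998] and Tao and Wright [2003], and the scale-by-scale use of entropy of Hochman and Shmerkin [2012].

## 2 Continuous Symmetry Preliminaries

From now on, $\mathcal G$ is a connected Lie group of dimension $d\ge1$ with a smooth linear action on $\mathbb R^n$. Identify its Lie algebra with $\mathbb R^d$, and let $L_1,\dots,L_d$ be the matrices by which the basis vectors act. For $t\in\mathbb R^d$ and multi-indices $\beta\in\mathbb N_0^d$, put
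$$T(t)=\exp(t_1L_1+\dots+t_dL_d),\qquad M_\beta=\partial^\beta T(0).$$
If the generators commute, then $M_\beta=L_1^{\beta_1}\cdots L_d^{\beta_d}$.

We call $p$ **$\mathcal G$-continuous** if it satisfies the following assumption.

> **A1.** $p$ is absolutely continuous with respect to a probability measure whose null sets are preserved by every $T_g$.

This holds for invariant distributions, for their reweightings, and for densities on invariant subspaces. It also holds for the law of $T_gx_0$ whenever $g$ has a conditional density given $x_0$, however concentrated. For the reference measure, take the law of $T_{g'}x_0$ with $g'$ independent of $x_0$ and of everywhere positive density. Thus neither $p$ nor its support has to be invariant. Assumption A1 passes to subgroups.

We write $\dim p$ for the infimum of the Hausdorff dimensions of Borel sets of full measure. It is at most the box-counting dimension of the support, and smooth maps do not increase it.

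For an integer $k\ge0$, we call $A$ **$k$-universal** if every $\mathcal G$-continuous $p$ with $\dim p\le k$ is identified among all $\mathcal G$-continuous distributions and admits signal recovery.

## 3 Model Identifiability with a Given Operator

**Example 3.1.** Let $\mathcal G$ translate trigonometric polynomials, and measure $Ax=(x(0),x'(0),\dots,x^{(k)}(0))$. Suppose that the measurements of an invariant model lie on a Lipschitz graph $y_k=\phi(y_0,\dots,y_{k-1})$. Then every signal solves $x^{(k)}=\phi(x,\dots,x^{(k-1)})$ at all times. The dataset reveals the equation, and each measurement supplies an initial condition.

A general low-dimensional distribution need not charge any such graph. We will see that the conclusion holds anyway.

### 3.1 A Rank Condition

Define the hyperbolic cross
$$\Gamma_k=\Big\{\beta\in\mathbb N_0^d:\ \prod_i(\beta_i+1)\le k+1\Big\}.$$
It equals $\{0,\dots,k\}$ when $d=1$. Summing over the first $d-1$ indices gives $|\Gamma_k|\le(k+1)(1+\ln(k+1))^{d-1}$.

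Let $\mathcal R_A$ be the row space of $A$. The **core** of $A$ is the subspace
$$\mathcal C_k(A)=\{a\in\mathbb R^n:\ M_\beta^\top a\in\mathcal R_A\text{ for all }\beta\in\Gamma_k\}.$$
It consists of the measurements whose low-order derivatives along the group are also measured. Our condition is
$$\operatorname{span}\{T_g^\top a:\ g\in\mathcal G,\ a\in\mathcal C_k(A)\}=\mathbb R^n.\tag{R}$$
The left side is the smallest subspace that contains the core and is stable under all $L_i^\top$, so (R) can be checked by linear algebra. Since $g\mapsto a^\top T_gx$ is analytic and $\mathcal G$ is connected, this subspace is also spanned by the vectors $M_\beta^\top a$ with $\beta\in\mathbb N_0^d$ and $a\in\mathcal C_k(A)$.

**Theorem 2.** *Let $A$ satisfy (R), and let $p$ be $\mathcal G$-continuous with $\dim(Ap)<k+1$. Then $p$ is the only $\mathcal G$-continuous distribution with measurement distribution $Ap$, and there is a Borel map $\psi$ with $\psi(Ax)=x$ for $p$-almost every $x$. In particular, $A$ is $k$-universal.*

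The theorem follows from a statement that needs no linearity. Let $\mathcal G$ act smoothly on a manifold $\mathcal M$, with $\mathcal G$-continuity defined as in A1. For smooth $f:\mathcal M\to\mathbb R$, put
$$D_\beta f(x)=\partial_t^\beta f(\exp(t)\cdot x)\big|_{t=0}.$$

**Theorem 3.** *Let $x,x'$ be jointly distributed points of $\mathcal M$, each with a $\mathcal G$-continuous law. Suppose that $(D_\beta f(x))_{\beta\in\Gamma_k}=(D_\beta f(x'))_{\beta\in\Gamma_k}$ almost surely, and that the law of this vector has dimension less than $k+1$. Then almost surely $D_\beta f(x)=D_\beta f(x')$ for every $\beta\in\mathbb N_0^d$.*

The proof occupies Appendices A–C.

*Proof of Theorem 2.* Let $q$ be $\mathcal G$-continuous with $Aq=Ap$. Draw $y\sim Ap$, and then draw $x$ and $x'$ independently from the conditional laws of $p$ and $q$ given $y$.

For $a\in\mathcal C_k(A)$, take $f(x)=a^\top x$. Then $D_\beta f(x)=a^\top M_\beta x$ is a linear function of $Ax$ for each $\beta\in\Gamma_k$. Theorem 3 gives $a^\top M_\beta(x-x')=0$ for all $\beta$. Letting $a$ run through a basis of the core, (R) gives $x=x'$ almost surely, so $p=q$.

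Two conditionally independent variables can be almost surely equal only if their conditional law is a point mass. Its location defines $\psi(y)$. ∎

### 3.2 Time Series

The same coupling, with $\mathcal G=\mathbb R$, gives the following.

**Corollary 4.** *Let $\varphi_t$ be any smooth flow, $f$ any smooth observable and $p$ any invariant probability measure with $\dim p<m$. For $p$-almost every $x$, all derivatives of $t\mapsto f(\varphi_tx)$ at $0$ are Borel functions of those of order less than $m$. If the flow and the observable are real analytic, these $m$ numbers almost surely determine the whole time series.*

## 4 Bounds for Universal Operators

Let $\mathcal G$ be compact and connected. Decompose $\mathbb C^n$ into irreducible representations with dimensions $s_j$ and multiplicities $c_j$. Let $m^*(k)$ be the least number of rows of a $k$-universal operator. We begin with a necessary condition.

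**Proposition 5.** *Let $\mathcal J$ be a set of irreducibles that is closed under complex conjugation and satisfies $\sum_{j\in\mathcal J}s_j\min(s_j,c_j)\le k+1$. If $m<\sum_{j\in\mathcal J}s_jc_j$, then every $A$ fails at both model identification and signal recovery in dimension at most $k$.*

*Proof.* The isotypic components in $\mathcal J$ add up to the complexification of a real subspace of dimension $\sum_{\mathcal J}s_jc_j$. This subspace contains some $u\ne0$ with $Au=0$. One vector generates at most $\min(s_j,c_j)$ copies of the $j$th irreducible, so the span $V$ of the orbit of $u$ has dimension at most $k+1$.

Choose an invariant inner product. The uniform distribution on the unit sphere of $V$ is invariant and has dimension at most $k$. Reflection in $u^\perp$ preserves this distribution and preserves $Ax$, but moves almost every $x$. Hence recovery fails. The uniform distributions on the two hemispheres exchanged by the reflection are $\mathcal G$-continuous and have the same measurement distribution. Hence identification fails. ∎

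**Theorem 6.**

*(i) Let $\mathcal G$ be a torus, with multiplicities $c_1\ge c_2\ge\cdots$ padded by zeros. Then*
$$c_1+\dots+c_k\le m^*(k)\le c_1+\dots+c_{k+1}.$$
*The upper bound is exact whenever $k+1$ characters of largest multiplicity can be chosen to form a set closed under conjugation.*

*(ii) For every compact connected $\mathcal G$,*
$$m^*(k)\le\Big\lceil\max_j\frac{c_j}{s_j}\Big\rceil\,(k+1)\,(1+\ln(k+1))^{d-1}.$$

*Proof.* (i) Conjugate characters have equal multiplicities, so we may list them next to each other. Then either the first $k$ or the first $k+1$ characters are closed under conjugation. Proposition 5 gives the lower bounds.

For the upper bound, choose a generator $L$ on which the distinct characters present have distinct eigenvalues. By the rational canonical form, $\mathbb R^n$ is a direct sum of $L^\top$-cyclic subspaces, with generators $a_i$ and dimensions $n_i=\#\{j:c_j\ge i\}$. Take as rows
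$$a_i^\top L^l,\qquad 0\le l<\min(k+1,n_i).$$
For the one-parameter group $e^{tL}$, every $a_i$ lies in the core, so (R) holds. Theorem 2 applies because A1 passes to subgroups. The number of rows is $\sum_i\min(k+1,n_i)=c_1+\dots+c_{k+1}$.

(ii) Put $c=\lceil\max_jc_j/s_j\rceil$. Since $c_j\le cs_j$, the complexified dual representation is generated by $c$ vectors. Generating tuples form a nonempty Zariski open set, which therefore contains a real tuple $a_1,\dots,a_c$. Take the rows $a_i^\top M_\beta$ with $\beta\in\Gamma_k$. ∎

The product in (ii) cannot be avoided. Bandlimited functions on $\mathcal G$ with $c$ channels have $c_j=cs_j$. Proposition 5 then gives $m^*(k)\ge c(k+1)$ whenever $k+1=\sum_{\mathcal J}s_j^2$ for a conjugation-closed set $\mathcal J$ within the band.

### 4.1 Consequences for Common Group Actions

In each example, $k$ includes the degrees of freedom contributed by the group.

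**Translations.** For trigonometric polynomials, all $c_j$ equal $1$ and the constant character is present. Hence $m^*(k)=k+1$ for $k<n$. The generic bound for a single model asks for $2k+3$.

The operator of Example 3.1 is optimal. So is any bank of first-order filters
$$y_i=\int_0^\infty e^{-\mu_is}x(-s)\,ds,\qquad 0<\mu_0<\dots<\mu_k.$$
Its rows are $a_0^\top(\mu_i+L)^{-1}$, where $a_0^\top x=x(0)$ and $L$ is differentiation. Put $a^\top=a_0^\top\prod_i(\mu_i+L)^{-1}$. By partial fractions, the rows span $a^\top L^l$ for $l\le k$. The vector $a$ has a nonzero component at every frequency, which gives (R).

**Rotations.** On a polar grid with $n_1$ radii and $n_2>k$ angular frequencies, $m^*(k)=n_1(k+1)$.

**Shading and Super-Resolution.** Consider $N\times N$ images and put $\theta_i=\pi(i-\frac12)/N$. Let $\mathcal G=\mathbb R^2$ multiply pixel $(i_1,i_2)$ by the illumination gradient $\exp(t_1\cos\theta_{i_1}+t_2\cos\theta_{i_2})$. Let $A_\Omega$ return the discrete cosine coefficients
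$$\sum_{i_1,i_2}\cos(\beta_1\theta_{i_1})\cos(\beta_2\theta_{i_2})\,x(i_1,i_2),\qquad\beta\in\Omega.$$
Call a nonempty set $\Omega\subseteq\{0,\dots,N-1\}^2$ *low-pass* if it is closed under decreasing either index.

**Proposition 7.** *Let $k<N$ and let $\Omega$ be low-pass. Then $A_\Omega$ is $k$-universal if and only if $\Omega\supseteq\Gamma_k$.*

*Proof.* The function $\cos l\theta$ is a polynomial of degree $l$ in $\cos\theta$. So the row space is spanned by $\mathbf 1^\top M_\beta$ for $\beta\in\Omega$. If $\Omega\supseteq\Gamma_k$, the all-ones vector is in the core, and (R) holds by the Vandermonde determinant.

Conversely, let $\alpha\in\Gamma_k\setminus\Omega$. Every $\beta\in\Omega$ has $\beta_1<\alpha_1$ or $\beta_2<\alpha_2$. Let $u$ be the tensor product of divided-difference weights of orders $\alpha_1$ and $\alpha_2$ at the nodes $\cos\theta_i$. Then $A_\Omega u=0$, and the support $U$ of $u$ has between $2$ and $k+1$ pixels.

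Pick distinct $i,i'\in U$. Let $x$ be standard Gaussian on $U\setminus\{i\}$, and put $x'=x-\frac{x(i')}{u(i')}u$. Then $x'$ is a nondegenerate Gaussian on $U\setminus\{i'\}$, and $A_\Omega x=A_\Omega x'$. The two laws are distinct, $\mathcal G$-continuous and of dimension at most $k$. ∎

Thus about $k\ln k$ low frequencies suffice at every resolution, and no smaller low-pass mask does.

**Smooth Phase and MRI.** Let $\mathbb R^2$ multiply a complex image by $\exp\big(\mathrm i\sum_{l=1}^2t_l\cos(2\pi i_l/N+\theta)\big)$, where $\theta$ makes the $N$ cosine values distinct. Any Fourier mask containing the central frequencies $\xi$ with $(|\xi_1|+1)(|\xi_2|+1)\le k+1$ is $k$-universal. Indeed, the real and imaginary parts of the pixel sum lie in the core, and (R) follows as above.

**Scale Space and Cropping.** Let $L$ be the discrete Laplacian on $n$ points with reflecting boundary, so that $e^{tL}$ is a blur [Lindeberg, 1990]. Assumption A1 holds when the amount of blur has a conditional density. Since $L$ is tridiagonal with nonzero off-diagonal entries, the first coordinate generates $\mathbb R^n$, and its derivatives up to order $k$ involve only the first $k+1$ pixels. Observing these pixels is therefore $k$-universal. Scale invariance was left open in [Tachella et al., 2022].

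## 5 Noisy Measurement Data

Call $p$ **$R$-regular** if it is supported in the ball of radius $R$ and some measure of mass at most $R$ dominates $T(-t)p$ for all $t\in[0,1]^d$. An invariant distribution on the unit ball is $1$-regular. The law of $T_gx_0$ is regular if $x_0$ is bounded and $g$ has a bounded conditional density on a fixed compact set.

**Theorem 8.** *Let $A$ satisfy (R). Let $\mathcal Y\subset\mathbb R^m$ be a nonempty set that can be covered by $Rr^{-k}$ balls of radius $r$ for every $r\in(0,1]$. If $x,x'$ are jointly distributed and each has an $R$-regular law, then*
$$\mathbb E\|x-x'\|\le C\Big(\mathbb E\|Ax-Ax'\|+\mathbb E\operatorname{dist}(Ax,\mathcal Y)\Big)^{\vartheta}.$$
*The constants $C$ and $\vartheta\in(0,1]$ depend only on $A$, the action, $k$ and $R$.*

The proof is in Appendix C. The second term allows models that are only approximately low-dimensional.

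Since $x'$ need not be low-dimensional, learning requires no dimension constraint. Given data $y_1,\dots,y_N$, choose distributions $q_1,\dots,q_N$ on the unit ball that solve the linear program
$$\min\ \frac1N\sum_i\int\|y_i-Ax\|\,dq_i(x)\quad\text{subject to}\quad\hat p=\frac1N\sum_iq_i\ \text{ being invariant}.$$
A minimizer exists by weak compactness, and we select one measurably. Let $\hat x_i$ be the mean of $q_i$, and let $W_1$ denote the Wasserstein distance.

**Corollary 9.** *Let $A$ and $\mathcal Y$ be as in Theorem 8. Let $p$ be invariant and supported in the unit ball, with $Ap$ carried by $\mathcal Y$. Let $y_i=Ax_i+e_i$, with independent $x_i\sim p$ and $\mathbb E\|e_i\|\le\sigma$. Then*
$$\mathbb E\,W_1(\hat p,p)+\mathbb E\,\frac1N\sum_i\|\hat x_i-x_i\|\le C\big(\sigma+N^{-1/(k+2)}\big)^\vartheta .$$

*Proof.* Let $W$ be the $W_1$ distance from $Ap$ to the empirical law of the $y_i$. Partitioning $\mathcal Y$ at scale $r$ gives $\mathbb EW\le\sigma+2r+C\sqrt{r^{-k}/N}$. Take $r=N^{-1/(k+2)}$.

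The choice $\hat p=p$ is feasible, so the optimal value is at most $W$, and $W_1(A\hat p,Ap)\le2W$. Lift an optimal coupling of $A\hat p$ and $Ap$ to $\mathbb R^n$. Theorem 8 and Jensen's inequality then bound the first term.

For the second term, draw a uniform index $I$ and then $x'\sim q_I$. Averaged over the data, both $x_I$ and $x'$ have invariant laws, and $\mathbb E\|Ax_I-Ax'\|\le\sigma+\mathbb EW$. Apply Theorem 8 and Jensen's inequality again. ∎

## 6 Conclusions and Future Work

Under a continuous symmetry, one can certify an operator for all low-dimensional models by a rank computation. For translations and planar rotations, the certified operators include ones with the fewest possible measurements.

Three questions remain. A generic matrix usually has a trivial core, and we do not know whether it is universal. We do not know whether the logarithms in Theorem 6(ii) are needed. Finally, the exponent $\vartheta$ given by our proof is very small and decreases with $n$, so Section 5 proves uniform learnability without giving practical rates.

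## Appendix A. Proof Preliminaries

We work in the setting of Theorem 3. Fix an order of differentiation $j\ge1$, and write $K=k+1$, $\Gamma=\Gamma_k$ and $b=jK+1$.

The idea is as follows. Suppose that two random functions agree to order $j-1$ at a random point but differ at order $j$. Move along the first function, switch to the second at such a tangency, and repeat. The switching points vary freely, and this spreads $K$ of the measured derivatives over a $K$-dimensional region. Since this happens at every scale, the measurements have dimension at least $K$.

Put $F_x(t)=f(\exp(t)\cdot x)$. For small $s,t$, let $\Phi(t,s)=\log(\exp(s)\exp(t))$, and define $J^\beta F(t)=\partial_s^\beta F(\Phi(t,s))|_{s=0}$. Then
$$D_\beta f(\exp(t)\cdot x)=J^\beta F_x(t).$$
Since $\Phi(t,0)=t$ and $\Phi(0,s)=s$, the chain rule gives
$$J^\beta F(t)=\partial^\beta F(t)+\sum_{|\alpha|\le|\beta|}O(|t|)\,\partial^\alpha F(t),\qquad|\beta|\le j.\tag{1}$$
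For small $t$ this block triangular system can be inverted, so (1) also holds with $J$ and $\partial$ exchanged.

Call a homogeneous polynomial $P$ of degree $j$ *admissible* if $\max_{|\alpha|=j}|\partial^\alpha P(0)|=1$ and $\partial^\alpha P(0)=0$ for all $\alpha\in\Gamma$.

**Lemma 10.** *For each admissible $P$ there is a set $B\subseteq\Gamma$ of $K$ multi-indices, all of degree less than $j$, with the following property. If $s^1,\dots,s^b$ are independent and uniform on an axis-parallel unit cube in $[-1,1]^d$, then*
$$\Big(\sum_{l=1}^b(-1)^l\,\partial^\beta P(s^l)\Big)_{\beta\in B}$$
*has a density on $\mathbb R^B$ bounded by a constant depending only on $d,j,K$.*

*Proof.* Let $t^\alpha$ be the lexicographically leading monomial of $P$. Since $\alpha\notin\Gamma$, more than $K$ multi-indices satisfy $\beta\le\alpha$ coordinatewise. List them by increasing degree, and let $B$ consist of the first $K$. This set is closed under decreasing an index, so it lies in $\Gamma$. It excludes $\alpha$, so its degrees are less than $j$.

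The polynomials $\partial^\beta P$, $\beta\in B$, have no constant term and have distinct leading monomials $t^{\alpha-\beta}$. Let $\|\phi\|$ be the sum of the absolute values of the nonconstant coefficients of a polynomial $\phi$. Then
$$\Big\|\sum_{\beta\in B}\xi_\beta\,\partial^\beta P\Big\|\ge c|\xi|\qquad\text{for all }\xi\in\mathbb R^B.$$
The best $c$, maximized over the finitely many $K$-element sets $B\subseteq\Gamma$ with degrees less than $j$, is a positive continuous function of $P$. Admissible polynomials form a compact set. Choosing the best $B$ therefore makes $c$ uniform. Bounded translations of the variable change $\|\cdot\|$ by a bounded factor.

The van der Corput inequality [Carbery et al., 1999] states that
$$\Big|\int_{[0,1]^d}e^{\mathrm i\phi(s)}ds\Big|\le C_{d,j}\|\phi\|^{-1/j}$$
for real polynomials $\phi$ of degree at most $j$. The characteristic function of our sum is thus at most $\min(1,C|\xi|^{-b/j})$. This is integrable because $b/j>K$, and Fourier inversion finishes the proof. ∎

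## Appendix B. An Entropy Inequality for Tangencies

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information.

Fix an admissible $P$ and its set $B$, and put $Q=\sum_{\beta\in B}(j-|\beta|)\le jK$. Let $\varepsilon$ be a small power of $1/2$, let $\lambda\ge\varepsilon/2$, and define scales $r_i=\varepsilon^{j+1+i}$ for $i\ge0$.

For $v\in\mathbb R^B$, let $[v]_i$ be the result of rounding each $v_\beta$ down to a multiple of $\lambda r_i^{j-|\beta|}$. These partitions are nested. Put
$$|v|_i=\max_{\beta\in B}\frac{|v_\beta|}{\lambda r_i^{j-|\beta|}},\qquad\text{so that}\quad|v|_{i+1}\le\varepsilon^{-j}|v|_i.$$
We use the following fact repeatedly:
$$|v-v'-z(Z)|_i\le C\ \text{ a.s.}\quad\Longrightarrow\quad\big|H([v]_i\mid Z)-H([v']_i\mid Z)\big|\le C'.\tag{2}$$
Here $z$ is any function of $Z$. It holds because, given $Z$, each rounded vector leaves boundedly many values for the other.

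**Lemma 11.** *Let $S\ge1$ be an integer. Let $(F,F',t)$ be random, where $t\in[0,r_0)^d$ and the functions $F,F'$ have all derivatives up to order $j+1$ bounded by $R$ on $[0,1]^d$. Assume that*

*(a) almost surely, $|\partial^\beta(F'-F)(t)-\lambda\partial^\beta P(0)|\le R\varepsilon^j\lambda r_S^{j-|\beta|}$ for all $|\beta|\le j$;*

*(b) both $h(t\mid F)$ and $h(t\mid F')$ are at least $d\log r_0-\ell$.*

*Then $y=(J^\beta F(t))_{\beta\in B}$ satisfies*
$$H([y]_S)\ge QS\log(1/\varepsilon)-2j(b+2)\ell-C,$$
*where $C$ depends only on $\mathcal G,j,K,S,R$.*

*Proof.* The *level-$i$ cube* is the dyadic cube of side $r_i$ containing $t$, and $t_i$ denotes its lowest corner. Let $X_i$ be the polynomial of degree at most $j$ whose derivatives $\partial^\beta X_i(t_i)$ are the $\partial^\beta F(t_i)$ rounded down to multiples of $\lambda r_i^{j-|\beta|}$. By Taylor's theorem and $r_i\le2\lambda$, on the level-$i$ cube we have
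$$|\partial^\beta(F-X_i)|\le C\lambda r_i^{j-|\beta|},\qquad|\beta|\le j.\tag{3}$$
Let $Z_i=(t_i,X_0,\dots,X_i)$. It takes finitely many values and is a function of $(F,t_i)$.

Write $i'=i+j$, so that $r_{i'}=\varepsilon^jr_i$. Define
$$E_i=d\log r_i-h(t\mid F,t_i),\qquad G_i=d\log r_i-h(t\mid Z_i),$$
$$\Delta_i=E_i-E_{i'}=dj\log(1/\varepsilon)-H(t_{i'}\mid F,t_i).$$
The chain rule shows that $E_i$ is nonincreasing. By (b), $0\le G_i\le E_i\le\ell$. Define $\Delta_i'$ in the same way from $F'$. Telescoping gives
$$\sum_{i<S}\Delta_i\le j\ell,\qquad\sum_{i<S}\Delta'_i\le j\ell,\qquad\sum_{i<S}(G_{i'}-G_i)\le j\ell.\tag{4}$$

*Step 1: Splitting into scales.* By (1) and (3), the vector $y$ is within $|\cdot|_i$-distance $C$ of $(J^\beta X_i(t))_{\beta\in B}$. Hence $H([y]_i\mid Z_i,t)\le C$, and
$$H([y]_S)\ge\sum_{i<S}H([y]_{i+1}\mid[y]_i)\ge\sum_{i<S}H([y]_{i+1}\mid Z_i,t)-C.\tag{5}$$

*Step 2: Forgetting the fine position.* Fix $i<S$ and put $v=(\partial^\beta(X_{i'}-X_i)(t_{i'}))_{\beta\in B}$, which is a function of $Z_{i'}$. We pass from $(J^\beta(F-X_i)(t))_{\beta\in B}$ to $v$ by three replacements, in this order: $J$ by $\partial$, then $t$ by $t_{i'}$, then $F$ by $X_{i'}$. By (1) and (3), each costs at most $C\varepsilon^j$ in $|\cdot|_i$, hence at most $C$ in $|\cdot|_{i+1}$. So (2) gives
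$$\begin{aligned}H([y]_{i+1}\mid Z_i,t)&\ge H([v]_{i+1}\mid Z_i,t)-C\\&\ge H([v]_{i+1}\mid Z_i,t_{i'})-I(Z_{i'};t\mid Z_i,t_{i'})-C.\end{aligned}\tag{6}$$
Since $H(t_{i'}\mid Z_i)\ge H(t_{i'}\mid F,t_i)$, the information term satisfies
$$I(Z_{i'};t\mid Z_i,t_{i'})=h(t\mid Z_i)-H(t_{i'}\mid Z_i)-h(t\mid Z_{i'})\le G_{i'}-G_i+\Delta_i.\tag{7}$$

*Step 3: A walk along tangencies.* Set $(t^0,F_0)=(t,F)$. For $l=1,\dots,b$, draw $(t^l,F_l)$ with fresh randomness as follows.

- For odd $l$, use the conditional law of $(t,F')$ given $t_i$ and $F=F_{l-1}$.
- For even $l$, use the conditional law of $(t,F)$ given $t_i$ and $F'=F_{l-1}$.

All the $t^l$ lie in the same level-$i$ cube. By induction, $(F_{l-1},F_l,t^l)$ has the law of $(F,F',t)$ for odd $l$, and the law of $(F',F,t)$ for even $l$.

Expand $F_l-F_{l-1}$ around $t^l$, using (a) and $r_0\le2\varepsilon^j\lambda$, and sum over $l$. For $\tau$ in the level-$i$ cube and $|\beta|\le j$, we get
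$$\partial^\beta(F-F_b)(\tau)=\lambda\sum_{l=1}^b(-1)^l\partial^\beta P(\tau-t^l)+O\big(\varepsilon^j\lambda r_i^{j-|\beta|}\big).\tag{8}$$
The same expansion holds on each coarser cube, with its side in place of $r_i$. In particular, $(F_b,t_i)$ leaves boundedly many values for each of $X_0,\dots,X_i$. Therefore $H(Z_i\mid F_b,t_i)\le C$.

Let $t^l_{i'}$ be the corner of the dyadic cube of side $r_{i'}$ containing $t^l$, and put
$$w=\Big(\lambda\sum_{l=1}^b(-1)^l\partial^\beta P(t_{i'}-t^l_{i'})\Big)_{\beta\in B}.$$
By (3) and (8), $v-w$ is within $|\cdot|_{i+1}$-distance $C$ of $(\partial^\beta(F_b-X_i)(t_{i'}))_{\beta\in B}$. Conditioning on $F_b$ and applying (2), we obtain
$$H([v]_{i+1}\mid Z_i,t_{i'})\ge H([w]_{i+1}\mid Z_i,F_b,t_{i'})-C\ge H([w]_{i+1}\mid F_b,t_{i'})-C.\tag{9}$$

*Step 4: The entropy of the walk.* Given $(F_l,t_i)$, the point $t^l$ is independent of the later steps. Hence, for $0\le l\le b$,
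$$H(t^l_{i'}\mid t^{l+1}_{i'},\dots,t^b_{i'},F_b,t_i)\ge H(t^l_{i'}\mid F_l,t_i)\ge dj\log(1/\varepsilon)-\Delta_i-\Delta_i'.$$
Sum over $l$ and subtract $H(t^0_{i'}\mid F_b,t_i)\le dj\log(1/\varepsilon)$. This gives
$$H(t^1_{i'},\dots,t^b_{i'}\mid F_b,t_{i'})\ge bdj\log(1/\varepsilon)-(b+1)(\Delta_i+\Delta_i').$$

For fixed $t_{i'}$, there are $\varepsilon^{-bdj}$ possible tuples $(t^1_{i'},\dots,t^b_{i'})$. We claim that at most a fraction $C\varepsilon^Q$ of them gives any one value of $[w]_{i+1}$. To count them, let $\tau^1,\dots,\tau^b$ be independent and uniform on the level-$i$ cube, and apply Lemma 10 to $s^l=(t_{i'}-\tau^l)/r_i$. After dividing coordinate $\beta$ by $\lambda r_i^{j-|\beta|}$, a cell of $[\cdot]_{i+1}$ has sides $\varepsilon^{j-|\beta|}$ and volume $\varepsilon^Q$. Rounding the $\tau^l$ to level $i'$ moves the rescaled sum by $O(\varepsilon^j)$, which enlarges this volume by a bounded factor. This proves the claim, and therefore
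$$H([w]_{i+1}\mid F_b,t_{i'})\ge Q\log(1/\varepsilon)-(b+1)(\Delta_i+\Delta_i')-C.\tag{10}$$

Insert (6), (7), (9) and (10) into (5), and bound the losses by (4). ∎

We next turn the lemma into a probability bound at a single resolution.

**Proposition 12.** *Fix $\gamma\in(0,1)$, $R\ge1$ and a compact set $\mathcal K\subseteq\mathcal M$. There are integers $u_2\ge u_1\ge1$ and a number $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ be a power of $1/2$, and put $\rho=\varepsilon^{u_1}$ and $\delta=\varepsilon^{u_2}$. Let $\omega$ be a finite measure on pairs $(x,x')\in\mathcal K^2$ such that:*

1. *some measure $\nu$ of mass at most $R$ dominates the images of both marginals under $\exp(-t)$, for all $t\in[0,1]^d$;*
2. *almost everywhere, $|D_\beta f(x')-D_\beta f(x)|\le\delta$ whenever $|\beta|<j$ or $\beta\in\Gamma$;*
3. *almost everywhere, $\max_{|\beta|=j}|D_\beta f(x')-D_\beta f(x)|\ge\varepsilon$;*
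4. *almost everywhere, $(D_\beta f(x))_{\beta\in\Gamma}$ lies in a fixed union of at most $\rho^{\gamma-K}$ balls of radius $R\rho$.*

*Then $\omega$ has mass at most $\varepsilon$.*

*Proof.* Let $S$ be chosen below, and set $\rho=r_S$ and $\delta=\varepsilon^{j+1}r_S^j$. Suppose that the mass exceeds $\varepsilon$.

Round the differences of order $j$ to the nearest multiples of $\varepsilon^{j+1}$. Those indexed by $\Gamma$ become zero. Some outcome has mass at least $\varepsilon^{D}/C$, where $D=1+(j+1)\binom{j+d-1}{j}$. Restrict $\omega$ to this outcome and normalize it. The rounded differences equal $\lambda\partial^\beta P(0)$ for an admissible $P$ and some $\lambda\ge\varepsilon/2$.

Draw $(x,x')$ from this law, and draw $t$ independently and uniformly from $[0,r_0)^d$. Put $F=F_{\exp(-t)\cdot x}$ and $F'=F_{\exp(-t)\cdot x'}$. Their derivatives up to order $j+1$ are bounded by compactness. Moreover, $J^\beta F(t)=D_\beta f(x)$ and $J^\beta F'(t)=D_\beta f(x')$.

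By the inverse of (1), the left side of (a) in Lemma 11 is $O(\delta)$ for $|\beta|<j$ and $O(\varepsilon^j\lambda)$ for $|\beta|=j$. So (a) holds with a suitable constant.

By assumption 1, the law of $(\exp(-t)\cdot x,t)$ has density at most $C\varepsilon^{-D}$ with respect to the product of the normalized $\nu$ and the uniform law of $t$. Its relative entropy is therefore at most $\ell=D\log(1/\varepsilon)+C$. By the chain rule, and because $F$ is a function of $\exp(-t)\cdot x$, this gives (b) for $F$. The same argument applies to $F'$. Lemma 11 yields
$$H([y]_S)\ge\big(QS-2j(b+2)D\big)\log(1/\varepsilon)-C,\qquad y=(D_\beta f(x))_{\beta\in B}.$$

On the other hand, a ball of radius $R\rho$ in $\mathbb R^B$ meets at most $C\varepsilon^{-K}\rho^{K-Q}$ cells of $[\cdot]_S$. Since $B\subseteq\Gamma$, assumption 4 gives
$$H([y]_S)\le\big((Q-\gamma)(S+j+1)+K\big)\log(1/\varepsilon)+C.$$
Together, the two bounds imply
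$$\gamma S\le jK(j+1)+K+2j(b+2)D+\frac{C}{\log(1/\varepsilon)}.$$
Choose $S$ so that $\gamma S$ exceeds the sum of the first three terms by at least $1$. Then choose $\varepsilon_0$ so that the last term is less than $1$. This is a contradiction. ∎

## Appendix C. Proofs of Theorems 3 and 8

**Proof of Theorem 3.** We first localize. Let $p$ be $\mathcal G$-continuous with reference measure $\mu$. For compact $U\subset\mathcal G$, put $\mu_U=\int_Ug\mu\,dg$, using left Haar measure.

Fix a compact neighbourhood $U$ of the identity. Since the null sets of $\mu$ are preserved, $p\ll\mu\ll\mu_U$. Restrict $p$ to the points of a large compact set at which $dp/d\mu_U\le R'$. For large $R'$ this discards arbitrarily little mass. For all $t\in[0,1]^d$, the image of the restriction under $\exp(-t)$ is dominated by the finite measure $R'\mu_{U'}$, where $U'=\exp(-[0,1]^d)U$.

Doing this for both marginals gives an event $\mathcal E$, of probability arbitrarily close to one, on which the law of $(x,x')$ satisfies assumption 1 of Proposition 12 for some $R$ and $\mathcal K$.

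We now use induction on the order. Order zero holds because $0\in\Gamma$. Suppose that all derivatives of order less than $j$ agree almost surely. Fix $\eta>0$, and let $\mathcal E_\eta\subseteq\mathcal E$ be the event that some derivatives of order $j$ differ by at least $\eta$.

For some $\gamma\in(0,1)$, the vector $(D_\beta f(x))_{\beta\in\Gamma}$ lies almost surely in a set of zero $(K-\gamma)$-dimensional Hausdorff measure. Take $u_1$ from Proposition 12 and put $\rho_i=2^{-u_1i}$. For any $i_0$, cover this set by balls whose radii $r\in(0,\rho_{i_0}]$ satisfy $\sum r^{K-\gamma}\le2^{-u_1K}$. At most $\rho_i^{\gamma-K}$ of these radii lie in $(\rho_{i+1},\rho_i]$.

For large $i_0$ and each $i\ge i_0$, apply Proposition 12 with $\varepsilon=2^{-i}$ to the part of $\mathcal E_\eta$ covered by those balls. We get $\mathbb P(\mathcal E_\eta)\le\sum_{i\ge i_0}2^{-i}$. Letting $i_0\to\infty$, then $\eta\to0$, and then $\mathbb P(\mathcal E)\to1$ completes the induction. ∎

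**Proof of Theorem 8.** Let $\eta=\mathbb E\|Ax-Ax'\|+\mathbb E\operatorname{dist}(Ax,\mathcal Y)$. Since $x$ and $x'$ are bounded, we may assume $\eta\le1$. Fix $a$ in a basis of the core, put $f(x)=a^\top x$, and define
$$z_j=\eta+\mathbb E\max\big\{|a^\top M_\beta(x-x')|:\ |\beta|\le j\text{ or }\beta\in\Gamma\big\}.$$
The vector $(D_\beta f(x))_{\beta\in\Gamma}$ is a fixed linear function of $Ax$, so $z_0\le C\eta$.

For $j\ge1$, apply Proposition 12 with $\gamma=1/2$ and a larger value of $R$. Take for $\omega$ the law of $(x,x')$ restricted to the event that assumptions 2 and 3 hold and $\operatorname{dist}(Ax,\mathcal Y)\le\rho$. Regularity gives assumption 1. The covering bound on $\mathcal Y$ gives assumption 4 for small $\varepsilon$, because $\rho^{\gamma-K}=\rho^{-k-1/2}$. By Markov's inequality and $\delta\le\rho$,
$$\mathbb P\Big(\max_{|\beta|=j}|a^\top M_\beta(x-x')|\ge\varepsilon\Big)\le\varepsilon+z_{j-1}\varepsilon^{-u_2}.$$
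The variables are bounded, so $z_j\le C(\varepsilon+z_{j-1}\varepsilon^{-u_2})$ for every power $\varepsilon\le\varepsilon_0$ of $1/2$. Optimizing over $\varepsilon$ gives $z_j\le Cz_{j-1}^{1/(u_2+1)}$.

By (R), finitely many of the vectors $M_\beta^\top a$ span $\mathbb R^n$. Finitely many iterations therefore give $\mathbb E\|x-x'\|\le C\eta^\vartheta$. ∎
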